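# A Sharp Information-Theoretic Bound for 1-Lipschitz Denoisers, with Applications to Plug-and-Play Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz constraints on the denoiser underlie the convergence and stability of plug-and-play (PnP) reconstruction. However, the posterior mean can have an arbitrarily large Lipschitz constant, and it is unclear how much accuracy these constraints cost. In this paper, we consider any prior with finite variance under white Gaussian noise of variance $\sigma^2$. We show that the proximal operator of some convex regularizer has mean-squared error at most $2\sigma^2I$, where $I$ is the mutual information between the clean and noisy signals. More generally, for each Lipschitz constant $K\le1$, we bound the optimal error by an explicit average of the minimum mean-squared error (MMSE) over higher noise levels. If the dimension is unrestricted, this bound is asymptotically sharp for every prescribed MMSE curve. Further, from any lossy code with $N$ words, we build convex regularizers for undersampled data. With high probability, slightly more than $2\log N$ Gaussian measurements recover a given signal up to a multiple of the distortion and noise. For bounded coefficients, $m$ random samples in any orthonormal basis add a squared error per coefficient of order $(\log N)/m$. These are existence results; we do not address computational cost.

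## 1 Introduction

PnP algorithms reconstruct an image by alternating a data-consistency step with a denoising step (Venkatakrishnan et al., 2013). Their convergence can be guaranteed through Lipschitz constraints on the denoiser (Ryu et al., 2019). Ducotterd et al. (2024) showed that such constraints also yield stability with respect to the data. By learning the activation functions of 1-Lipschitz (1-Lip) networks, they gained about 0.3 dB in denoising and up to 1 dB in reconstruction over competing 1-Lip architectures.

We now know that 1-Lip networks approximate every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026). The limit of this line of work is therefore set by the best 1-Lipschitz denoiser, and one would like to know how good it is. There are reasons to be pessimistic. The fixed points of a 1-Lipschitz map form a convex set, whereas realistic image classes are far from convex. Moreover, the posterior mean for the uniform prior on $\{-r,r\}$ already has slope $r^2/\sigma^2$.

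**Convex Regularizers** For a given regularizer, the denoising error and the required number of measurements are governed by its subdifferentials (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016). The best regularizer for specific low-dimensional models is studied by Traonmilin et al. (2024). On the negative side, Celentano and Montanari (2022) exhibit gaps between convex penalties and Bayes estimation in regression. These works do not say what is achievable for an arbitrary prior.

**Information-Theoretic Benchmarks** Without Lipschitz constraints, mixture and aggregation estimators attain risks that are controlled by code lengths (Yang and Barron, 1999; Leung and Barron, 2006). Among them, Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014) is a penalized least-squares method, but its penalty contains a concave quadratic term. In compressed sensing, similar guarantees hold for exhaustive search (Jalali and Maleki, 2016) and for posterior sampling (Jalal et al., 2021). Cohen et al. (2022) obtain Lipschitz decoders by Kirszbraun extension, with a decoder that is built for the particular encoder. None of these methods provides a 1-Lipschitz denoiser for PnP.

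**Contribution** We show that convex regularizers, and hence stable PnP, reach these benchmarks.

**1. Construction:** We subtract from the noisy signal its image under the optimal transport map onto the *noise* distribution. For every prior with finite variance, this is a proximal operator with error at most $2\sigma^2I$ (Theorem 1).

**2. Sharp Law:** For every $K\le1$, we determine the worst-case error of the best $K$-Lipschitz denoiser among priors, in any dimension, whose MMSE curves approach a given curve (Theorem 2). For each individual prior, $2\sigma^2I$ is the optimal 1-Lipschitz error up to a logarithmic factor (Proposition 3).

**3. Application:** A second transport construction turns any lossy code into a convex regularizer for Gaussian measurements (Theorem 8) or for random sampling of bounded coefficients (Theorem 9). The regularizer does not depend on the realization of the forward operator.

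Optimal transport onto the *prior* has been used to build denoisers with a prescribed output distribution; see García Trillos and Sen (2024). Two recent preprints (arXiv:2612.31552 and arXiv:2612.49174) compare the integral of the MMSE curve with the maximal correlation between the signal and a Gaussian vector. Our intermediate estimate (10) is a finite-noise version of one of their inequalities. To our knowledge, the bounds for Lipschitz denoisers and convex regularizers given below are new.

## 2 Lipschitz-Constrained Denoisers

All norms are Euclidean and all logarithms are natural. The signal $X\in\mathbb R^n$ has a law $\mu$ with finite second moment, and $G\sim\gamma=\mathcal N(0,\mathrm{Id})$ is independent of $X$. We define

$$\operatorname{mmse}_\mu(\tau)=\mathbb E\|X-\mathbb E[X\mid X+\tau G]\|^2,\qquad \operatorname{mmse}_\mu(\infty)=V=\mathbb E\|X-\mathbb EX\|^2 .$$

This curve is continuous and nondecreasing on $(0,\infty]$, and it tends to $0$ as $\tau\to0$. Our object of study is

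$$R_K(\mu,\sigma)=\inf_{\operatorname{Lip}(D)\le K}\mathbb E\|D(X+\sigma G)-X\|^2 .$$

### 2.1 Proximal Denoisers

A *convex regularizer* is a proper, convex and lower-semicontinuous function $\varphi\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Its proximal operator is $\operatorname{prox}_\varphi(y)=\arg\min_z\frac12\|z-y\|^2+\varphi(z)$. Every 1-Lipschitz gradient of a convex function is of this form (Moreau, 1965). Every proximal operator is $\frac12$-averaged, which means that $2\operatorname{prox}_\varphi-\mathrm{Id}$ is 1-Lipschitz.

### 2.2 Transport and Information

We rely on four classical results.

- **Optimal Couplings** (Villani, 2003, Theorem 2.12): Two laws with finite second moments admit a coupling $(U,U')$ that minimizes $\mathbb E\|U-U'\|^2$ or, equivalently, maximizes $\mathbb E\langle U,U'\rangle$. The minimum is denoted by $W_2^2$. A coupling is optimal if and only if $U'\in\partial u(U)$ almost surely for some proper, convex and lower-semicontinuous $u$. If $U$ has a density, then $U'=\nabla u(U)$, and $\nabla u$ is called the Brenier map.
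- **Contraction Theorem** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023): If the source has a smooth density $e^{-F}$ with $\nabla^2F\preceq\mathrm{Id}$, then its Brenier map onto $\gamma$ is 1-Lipschitz.
- **Transport Inequality** (Talagrand, 1996): For every law $\nu$, it holds that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$.
- **I-MMSE Relation** (Guo et al., 2005): The mutual information satisfies

$$2\sigma^2I(X;X+\sigma G)=2\int_0^1s\operatorname{mmse}_\mu(\sigma/s)\,\mathrm ds. \tag{1}$$

## 3 The Cost of the Lipschitz Constraint

### 3.1 The Transport Denoiser

The residual of a perfect denoiser would have the law of the noise. We take this property as a definition. Let $p$ be the law of $X+\sigma G$ and let $T$ be the Brenier map from $p$ to $\mathcal N(0,\sigma^2\mathrm{Id})$. The *transport denoiser* is

$$D_{\mu,\sigma}=\mathrm{Id}-T .$$

**Theorem 1.** *For every $\mu$ with finite second moment and every $\sigma>0$, the map $D_{\mu,\sigma}$ is the proximal operator of a convex regularizer. For every $x\in\mathbb R^n$, it satisfies*

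$$\mathbb E\|D_{\mu,\sigma}(x+\sigma G)-x\|^2\le2\sigma^2\,\mathrm{KL}\big(\mathcal N(x,\sigma^2\mathrm{Id})\,\|\,p\big). \tag{2}$$

*In particular,*

$$\mathbb E\|D_{\mu,\sigma}(X+\sigma G)-X\|^2\le2\sigma^2I(X;X+\sigma G). \tag{3}$$

The proof is given in Appendix A. No convexity, smoothness or low-dimensional structure is required of $\mu$. The right-hand side of (3) is also the time-averaged error of the optimal causal filter (Duncan, 1970). In this sense, the 1-Lipschitz constraint never costs more than causality.

### 3.2 A Sharp Law for $K\le1$

For a nondecreasing function $M\colon(0,\infty]\to[0,\infty)$, we set

$$\Phi_{K,\sigma}[M]=(1-K)^2M(\infty)+2K\int_0^1(1-K+Ks)\,M(\sigma/s)\,\mathrm ds .$$

The weights sum to one, so this is an average of $M$ over the noise levels above $\sigma$. For $K=1$ and $M=\operatorname{mmse}_\mu$, it coincides with (1).

**Theorem 2.** *Let $K\in[0,1]$ and $\sigma>0$.*

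1. *For every $\mu$ with finite second moment, $KD_{\mu,\sigma}+(1-K)\mathbb EX$ is a $K$-Lipschitz proximal operator with mean-squared error at most $\Phi_{K,\sigma}[\operatorname{mmse}_\mu]$. Hence,*

$$R_K(\mu,\sigma)\le\Phi_{K,\sigma}[\operatorname{mmse}_\mu]. \tag{4}$$

2. *Let $M\colon(0,\infty]\to[0,\infty)$ be continuous and nondecreasing with $M(0^+)=0$, and let $\varepsilon>0$. Then, there are a dimension $n$ and a finitely supported $\mu$ on $\mathbb R^n$ such that*

$$\sup_\tau|\operatorname{mmse}_\mu(\tau)-M(\tau)|\le\varepsilon\qquad\text{and}\qquad R_K(\mu,\sigma)\ge\Phi_{K,\sigma}[M]-\varepsilon .$$

The proof can be found in Appendix B. Part 2 concerns all $K$-Lipschitz maps, proximal or not. It shows that (4) is the smallest dimension-free bound that depends continuously on the MMSE curve in the uniform norm.

As an example, assume that $\operatorname{mmse}_\mu(\tau)\le c\tau^{2a}$ for all $\tau\ge\sigma$, with $a\in(0,1)$. Then,

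$$R_1(\mu,\sigma)\le\frac{c\,\sigma^{2a}}{1-a}.$$

The factor $1/(1-a)$ is optimal, as follows from Part 2 with $M(\tau)=c'\min(\tau,\tau_1)^{2a}$, where $c'\uparrow c$ and $\tau_1\to\infty$. In particular, if the MMSE grows at most proportionally to $\tau$ beyond $\sigma$, then the 1-Lipschitz constraint costs at most a factor of two, or about 3 dB.

For an individual prior, (3) can only be loose by a logarithmic factor.

**Proposition 3.** *If $V>0$, then $R=R_1(\mu,\sigma)$ satisfies*

$$R\le2\sigma^2I(X;X+\sigma G)\le R\,\big(1+\log(V/R)\big).$$

### 3.3 Signal Classes and Spline Networks

A *code* consists of distinct words $c_1,\dots,c_N\in\mathbb R^n$ and positive weights $\pi_j$ that sum to one. For a bounded set $\Sigma$, we denote by $N_\Sigma(\varepsilon)$ the least number of closed balls of radius $\varepsilon$ that cover it.

**Corollary 4.** *For every code and $\sigma>0$, there is a convex regularizer $\varphi$ such that, for all $x\in\mathbb R^n$,*

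$$\mathbb E\|\operatorname{prox}_\varphi(x+\sigma G)-x\|^2\le\min_j\Big(\|x-c_j\|^2+2\sigma^2\log\frac1{\pi_j}\Big). \tag{5}$$

*Moreover, assume that a bounded set $\Sigma$ and numbers $\varepsilon>0$, $\kappa\ge1$ satisfy*

$$1+\log N_\Sigma(\varepsilon)\le\varepsilon^2/\sigma^2\le\tfrac13\log N_\Sigma(\varepsilon/\kappa).$$

*Then, the worst-case risk on $\Sigma$ of some proximal operator is at most $24\kappa^2$ times the minimax risk over all estimators.*

The assumption is the usual entropy condition of Yang and Barron (1999). It holds with bounded $\kappa$ if $\log N_\Sigma$ follows a power law on the relevant scales. The set $\Sigma$ need not be convex.

Next, we consider the learnable-linear-spline (LLS) networks of Ducotterd et al. (2024). Their weight matrices have spectral norm at most one, and their activation functions are 1-Lipschitz linear splines.

**Corollary 5.** *For every $\mu$ with finite second moment and all $\sigma,\varepsilon>0$, there is a 1-Lip LLS network $f$ such that $\frac12(\mathrm{Id}+f)$ has mean-squared error at most $2\sigma^2I(X;X+\sigma G)+\varepsilon$.*

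Proposition 3 and both corollaries are proven in Appendix C.

## 4 Reconstruction via Plug-and-Play

We now observe $y=Hx+\xi$ and consider

$$\hat x\in\arg\min_z\ \tfrac12\|Hz-y\|^2+\lambda\varphi(z). \tag{6}$$

If a minimizer exists and $0<\alpha<2/\|H\|^2$, then the PnP iterations

$$z^{k+1}=D\big(z^k-\alpha H^T(Hz^k-y)\big),\qquad D=\operatorname{prox}_{\alpha\lambda\varphi},$$

converge to one (Combettes and Wajs, 2005). Since $D$ is $\frac12$-averaged, all reconstructions in this section obey the stability estimate $\|H\hat x_1-H\hat x_2\|\le\|y_1-y_2\|$ of Ducotterd et al. (2024, Section 4.2).

### 4.1 Arbitrary Forward Operators

If the regularizer may depend on $H$, Theorem 1 carries over to the measurement domain.

**Proposition 6.** *Let $H$ be any matrix and let $y=HX+\xi$, where $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $X$. There is a convex regularizer such that (6) with $\lambda=1$ always has a solution and*

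$$\mathbb E\|H\hat x-HX\|^2\le2\sigma^2I(X;y).$$

The proof is in Appendix C. To control the error in the image domain, we transport the code onto a random vector $Z$ that reflects the acquisition process.

**Lemma 7.** *For every code and every random vector $Z$ with finite second moment, there are numbers $\beta_1,\dots,\beta_N$ such that the convex regularizer*

$$\varphi_Z(z)=\min\Big\{\sum_j\theta_j\beta_j:\ \theta_j\ge0,\ \sum_j\theta_j=1,\ \sum_j\theta_jc_j=z\Big\},$$

*with $\min\emptyset=+\infty$, satisfies $\mathbb P(Z\in\partial\varphi_Z(c_j))\ge\pi_j$ for all $j$.*

The domain of $\varphi_Z$ is the convex hull of the code, so that (6) always has a solution. Chandrasekaran et al. (2012) observed that a normal cone of large volume leads to a small number of measurements. They controlled this volume by symmetry, for vertex-transitive polytopes. Lemma 7 removes the need for symmetry, and the words need not be in convex position.

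### 4.2 Gaussian Measurements

**Theorem 8.** *Fix a code, $\Delta>0$, $\varepsilon\in(0,1)$, and $m\ge2/\varepsilon$. Let $H\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and use $\varphi=\varphi_G$ and $\lambda=3\Delta/\sqrt m$ in (6). Fix $x\in\mathbb R^n$ and assume that, for some $j$,*

$$\|x-c_j\|\le\Delta\qquad\text{and}\qquad2\log(1/\pi_j)\le(1-\varepsilon)^2m .$$

*Then, with probability at least $1-2e^{-\varepsilon^2m/32}$, for every $\xi$ with $\|\xi\|\le\Delta$, all solutions of (6) satisfy*

$$\|\hat x-x\|\le151\,\Delta/\varepsilon^2 .$$

The noise may be chosen adversarially after $H$ is drawn. Thus, slightly more than $2\log N_\Sigma(\Delta)$ measurements suffice for each signal of an arbitrary bounded class $\Sigma$.

A standard volume argument shows that no decoder does much better. Let $\Sigma$ lie in the ball of radius $r$ around the origin. Suppose that, for each $x\in\Sigma$ and with probability at least $1/2$, we have $\|Hx\|\le2r$ and all data within $\Delta$ of $Hx$ are decoded within $\rho$ of $x$. Take a maximal subset of $\Sigma$ with mutual distances above $2\rho$. Some realization of $H$ succeeds for half of its points, and the $\Delta$-balls around their measurements are disjoint. Hence,

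$$\log N_\Sigma(2\rho)\le\log2+m\log(1+2r/\Delta).$$

Theorem 8 is therefore optimal up to this logarithm and a constant factor in the covering radius.

### 4.3 Random Sampling in an Orthonormal Basis

We write $z_i$ for the coefficients of $z$ in a fixed orthonormal basis. The pixel basis models inpainting, and the real Fourier basis gives an idealized model of single-coil MRI. For independent Bernoulli variables $\omega_i$ with means $p_i\in(0,1]$, we set

$$(Hz)_i=\omega_iz_i/\sqrt{p_i}.$$

Let $J=\{i:p_i<1\}$ be nonempty. We assume that all words lie in the box $\mathcal B=\{z:|z_i|\le B_i\text{ for }i\in J\}$ with $B_i>0$, and we define $b=\max_{i\in J}B_i^2/p_i$. Finally, let $Z_i=\zeta_i\omega_iB_i/p_i$ for $i\in J$ and $Z_i=0$ otherwise, where the $\zeta_i$ are independent uniform signs. The regularizer $\varphi_Z$ only depends on the law of $Z$, and thus not on the mask.

**Theorem 9.** *There is a universal constant $C$ with the following property. Use $\varphi=\varphi_Z$ and $\lambda=1$ in (6). Fix $x\in\mathcal B$, an index $j$, $t\ge1$, and $\Delta>0$ with $\|x-c_j\|\le\Delta$. Then, with probability at least $1-2e^{-t}$, for every $\xi$ with $\|\xi\|\le\Delta$, all solutions of (6) satisfy*

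$$\|\hat x-x\|^2\le C\Big(\Delta^2+b\,\big(\log(1/\pi_j)+t\big)\Big). \tag{7}$$

For $p_i=m/n$, $B_i=B$ and $\pi_j=1/N$, the squared error per coefficient is at most a constant times $\Delta^2/n+B^2(\log N+t)/m$.

A term of order $b\log N$ is unavoidable in general. Let $m\le n/2$ and $k\le2m$. Take $k$ disjoint blocks of $\lfloor n/(2m)\rfloor$ indices, and consider the $N=2^k$ signals that equal $B$ or $-B$ on each block and vanish elsewhere. Each block is entirely unobserved with probability at least $1/2$. Hence, every decoder has an average squared error of at least $bk/8$.

Lemma 7 and Theorems 8 and 9 are proven in Appendix D.

## 5 Conclusion

In this paper, we determined the worst-case cost of a Lipschitz constant $K\le1$ in Gaussian denoising as a function of the MMSE curve. For $K=1$, the resulting error bound is $2\sigma^2$ times the mutual information. It is met by a convex regularizer and approached by 1-Lip spline networks. We also showed that stable PnP recovers compressible signals from random measurements at rates governed by their code length. Thus, the nonconvexity of a signal class does not by itself prevent accurate reconstruction with a convex regularizer. Our constructions require high-dimensional optimal transport, and we do not bound the size of the networks. We leave their efficient approximation, as well as the analogue of Theorem 2 for $K>1$, for future work.

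## Appendix A. Proof of Theorem 1

By rescaling, we assume that $\sigma=1$.

**The Denoiser Is a Proximal Operator:** The density of $p$ satisfies

$$\log p(y)+\tfrac12\|y\|^2=\log\mathbb E\,e^{\langle y,X\rangle-\|X\|^2/2}-\tfrac n2\log(2\pi).$$

The right-hand side is smooth and convex, so that $\nabla^2(-\log p)\preceq\mathrm{Id}$. By the contraction theorem, $T=\nabla u$ is 1-Lipschitz, with $u$ convex. Hence, $0\preceq\nabla^2u\preceq\mathrm{Id}$ almost everywhere, and the same holds for the Hessian of $\frac12\|\cdot\|^2-u$. The gradient $\mathrm{Id}-T$ of this function is therefore a 1-Lipschitz gradient of a convex function, and thus a proximal operator.

**Error Bound:** Fix $x$ and let $\nu_x$ be the law of $T(x+G)$. The map $g\mapsto T(x+g)$ is the gradient of a convex function. Consequently, $(G,T(x+G))$ is an *optimal* coupling of $\gamma$ and $\nu_x$. Since $D_{\mu,1}(x+G)-x=G-T(x+G)$, the transport inequality gives

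$$\mathbb E\|D_{\mu,1}(x+G)-x\|^2=W_2^2(\nu_x,\gamma)\le2\,\mathrm{KL}(\nu_x\,\|\,\gamma).$$

The laws $\nu_x$ and $\gamma$ are the images of $\mathcal N(x,\mathrm{Id})$ and $p$ under $T$. Hence, (2) follows from the data-processing inequality. Integration with respect to $\mu$ yields (3). ∎

## Appendix B. Proof of Theorem 2

**Upper Bound:** The map in Part 1 is a $K$-Lipschitz gradient of a convex function, and hence a proximal operator. By translation and rescaling, we assume that $\mathbb EX=0$ and $\sigma=1$.

For $s\in(0,1]$, let $Y_s=sX+G$ and $e(s)=\operatorname{mmse}_\mu(1/s)$. By (1), we have that

$$I(s):=I(X;Y_s)=\int_0^st\,e(t)\,\mathrm dt .$$

Let $A_s\sim\gamma$ be the image of $Y_s$ under the Brenier map from its law onto $\gamma$, and set

$$\ell(s)=\mathbb E\langle A_s,X\rangle,\qquad d(s)=\tfrac12\mathbb E\|A_s-G\|^2=n-\mathbb E\langle A_s,G\rangle .$$

Theorem 1, applied to $sX$, states that $d(s)\le I(s)$. The error of our denoiser is $K(G-A_1)-(1-K)X$, whose second moment equals

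$$2K^2d(1)+2K(1-K)\,\ell(1)+(1-K)^2V. \tag{8}$$

It remains to bound $\ell(1)$. Let $0<t<s\le1$. Both $(Y_t,A_s)$ and $(Y_t,A_t)$ couple the law of $Y_t$ with $\gamma$, and the second coupling is optimal. Hence, $t\ell(s)-d(s)\le t\ell(t)-d(t)$. For $c(s)=\ell(s)-d(s)/s$, this becomes

$$c(s)-c(t)\le d(s)\Big(\frac1t-\frac1s\Big)\le I(s)\Big(\frac1t-\frac1s\Big). \tag{9}$$

We sum (9) over a partition of $[t,1]$ and let its mesh tend to zero. As $I$ is continuous, we get that $c(1)\le c(t)+\int_t^1I(s)s^{-2}\,\mathrm ds$. Moreover,

$$c(t)\le\ell(t)=\mathbb E\langle A_t-G,X\rangle\le\sqrt{2I(t)V},$$

which tends to zero with $t$. By Fubini's theorem, $\int_0^1I(s)s^{-2}\,\mathrm ds=\int_0^1(1-t)e(t)\,\mathrm dt$. Therefore,

$$\ell(1)=c(1)+d(1)\le\int_0^1(1-t)e(t)\,\mathrm dt+\int_0^1t\,e(t)\,\mathrm dt=\int_0^1e(t)\,\mathrm dt. \tag{10}$$

Part 1 follows by inserting (10) and $d(1)\le\int_0^1t\,e(t)\,\mathrm dt$ into (8).

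**Lower Bound for One Spike:** We return to a general $\sigma$ and use sparse two-point priors, as in Donoho and Johnstone (1994). Fix $\tau_0>0$. For $q\to0$, let $\Lambda=\sqrt{2\log(1/q)}$, $r=\tau_0\Lambda$, and $\mu_q=(1-q)\delta_0+q\delta_r$.

Given $X=r$, the posterior odds of $r$ at noise level $\tau$ are

$$O=\frac q{1-q}\exp\Big(\frac{r^2}{2\tau^2}+\frac{rG}\tau\Big)=q^{1-\tau_0^2/\tau^2+o(1)}\quad\text{almost surely}.$$

The MMSE equals $\mathbb E[X(X-\mathbb E[X\mid X+\tau G])]=qr^2\,\mathbb E[1/(1+O)]$. By dominated convergence,

$$\frac{\operatorname{mmse}_{\mu_q}(\tau)}{qr^2}\longrightarrow\mathbf 1_{\tau>\tau_0}\qquad\text{for all }\tau\in(0,\infty]\setminus\{\tau_0\}. \tag{11}$$

To bound $R_K(\mu_q,\sigma)$ from below, it suffices to consider $K$-Lipschitz maps $D$ with error at most $qr^2$, which is the error of $D=0$. Fix $0<a<\min(\sigma,\tau_0)$. The event $\{X=0,\ \sigma G\in[a\Lambda,a\Lambda+\sigma]\}$ has probability $q^{a^2/\sigma^2+o(1)}$, which exceeds $qr^2$ for small $q$. Hence, $|D(y_0)|\le1$ at some point $y_0$ of this interval. Whenever $|G|\le\sqrt\Lambda$, the Lipschitz property gives

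$$r-D(r+\sigma G)\ge r-1-K\big((\tau_0-a)\Lambda+\sigma+\sigma\sqrt\Lambda\big)=r\big(1-K+Ka/\tau_0-o(1)\big),$$

uniformly in $D$. This happens with probability $1-o(1)$. Letting $a\uparrow\min(\sigma,\tau_0)$, we obtain

$$\liminf_{q\to0}\frac{R_K(\mu_q,\sigma)}{qr^2}\ge\big(1-K+K\min(1,\sigma/\tau_0)\big)^2=\Phi_{K,\sigma}[\mathbf 1_{\tau>\tau_0}]. \tag{12}$$

**Lower Bound for Any Curve:** For a product prior, the MMSE is the sum of those of the factors. Further, $R_K$ is at least the sum of the values of $R_K$ for the factors. Indeed, given the other noisy coordinates, the $i$th component of a $K$-Lipschitz denoiser is a $K$-Lipschitz function of the $i$th noisy coordinate.

We may assume that $M(\infty)>0$. Take an integer $P\ge2$ such that $h=M(\infty)/P\le\varepsilon/2$. Choose $\tau_k$ with $M(\tau_k)=kh$ for $1\le k<P$, and $\tau_k'$ with $M(\tau'_k)=(k+\frac12)h$ for $0\le k<P$. The step function $M_h=h\sum_k\mathbf 1_{\tau>\tau_k}$ satisfies $M_h\ge M-h$.

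Let $\mu$ be the product that contains, for each $1\le k<P$, exactly $\lfloor h/(q\tau_k^2\Lambda^2)\rfloor$ copies of the spike prior with threshold $\tau_k$. As $q\Lambda^2\to0$, (11) shows that $\operatorname{mmse}_\mu(\tau_k')\to kh$ and $\operatorname{mmse}_\mu(\infty)\to(P-1)h$. By the monotonicity of both curves,

$$\sup_\tau|\operatorname{mmse}_\mu(\tau)-M(\tau)|\le\tfrac32h+o(1).$$

Finally, (12) and the linearity of $\Phi_{K,\sigma}$ give

$$R_K(\mu,\sigma)\ge\Phi_{K,\sigma}[M_h]-o(1)\ge\Phi_{K,\sigma}[M]-h-o(1).$$

Part 2 follows for small $q$. ∎

## Appendix C. Consequences of Theorem 1

**Proposition 3:** The first inequality is (3). For the second one, note that $0<\operatorname{mmse}_\mu(\sigma)\le R\le V$. Let $D$ be 1-Lipschitz and let $s\in(0,1]$. We define $F(y)$ as the unique fixed point of the contraction $z\mapsto D((1-s)z+sy)$. For $y=x+\sigma g/s$, we have that

$$\|F(y)-x\|=\big\|D\big(x+\sigma g+(1-s)(F(y)-x)\big)-x\big\|\le\|D(x+\sigma g)-x\|+(1-s)\|F(y)-x\| .$$

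Thus, $\|F(y)-x\|\le\|D(x+\sigma g)-x\|/s$, which implies that $\operatorname{mmse}_\mu(\sigma/s)\le\min(V,R/s^2)$. We insert this into (1) and split the integral at $s=\sqrt{R/V}$ to get $R+R\log(V/R)$. ∎

**Corollary 4:** Apply Theorem 1 to $\mu=\sum_j\pi_j\delta_{c_j}$. Since $p\ge\pi_j\,\mathcal N(c_j,\sigma^2\mathrm{Id})$, it holds for every $j$ that

$$\mathrm{KL}\big(\mathcal N(x,\sigma^2\mathrm{Id})\,\|\,p\big)\le\frac{\|x-c_j\|^2}{2\sigma^2}+\log\frac1{\pi_j}. \tag{13}$$

This proves (5). For the uniform code on the centers of a minimal $\varepsilon$-cover, the risk on $\Sigma$ is then at most $3\varepsilon^2$.

For the lower bound, we follow Yang and Barron (1999). Let $X$ be uniform on a maximal subset of $\Sigma$ with mutual distances above $\varepsilon/\kappa$. The logarithm of its cardinality is at least $\log N_\Sigma(\varepsilon/\kappa)\ge3\varepsilon^2/\sigma^2$. The mutual information is at most the average divergence from any fixed law. Hence, (13) gives $I(X;X+\sigma G)+\log2\le\frac32\varepsilon^2/\sigma^2$. By Fano's inequality, every estimator errs by at least $\varepsilon/(2\kappa)$ with probability at least $1/2$. The minimax risk is therefore at least $\varepsilon^2/(8\kappa^2)$. ∎

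**Corollary 5:** Every 1-Lipschitz map between Euclidean spaces is a limit of 1-Lip LLS networks, uniformly on compact sets (Murari et al., 2026, Corollary 4.1). Choose such networks $f_k\to2D_{\mu,\sigma}-\mathrm{Id}$. Since $\|f_k(y)\|\le\sup_k\|f_k(0)\|+\|y\|$, the claim follows from (3) and dominated convergence. ∎

**Proposition 6:** Let $\Pi$ be the orthogonal projector onto the range of $H$. In this Euclidean space, $\Pi y$ is the sum of $HX$ and white Gaussian noise. Theorem 1 provides a regularizer $\psi$ on it such that

$$\mathbb E\|\operatorname{prox}_\psi(\Pi y)-HX\|^2\le2\sigma^2I(HX;\Pi y)\le2\sigma^2I(X;y).$$

The function $\varphi=\psi\circ H$ is a convex regularizer, and the solutions of (6) are exactly those of $H\hat x=\operatorname{prox}_\psi(\Pi y)$. ∎

## Appendix D. Proofs for Random Measurements

**Lemma 7:** Let $(U,Z)$ be an optimal coupling of $\sum_j\pi_j\delta_{c_j}$ and the law of $Z$. Then, $Z\in\partial u(U)$ almost surely for some convex $u$. Hence, $\beta_j=u(c_j)$ is finite and $\mathbb P(Z\in\partial u(c_j))\ge\mathbb P(U=c_j)=\pi_j$. By convexity, $\varphi_Z\ge u$, with equality at every word. Therefore, $\partial u(c_j)\subset\partial\varphi_Z(c_j)$. ∎

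**Two Common Steps:** Let $\Psi(v)=\varphi_Z(c_j+v)-\varphi_Z(c_j)$. Lemma 7 states that

$$\mathbb P\big(\langle Z,v\rangle\le\Psi(v)\text{ for all }v\big)\ge\pi_j. \tag{14}$$

Next, let $w=y-Hc_j$ satisfy $\|w\|\le\eta$, and suppose that a solution of (6) has $\|\hat x-c_j\|\ge\rho$. By convexity, the objective on the segment $[c_j,\hat x]$ is at most its value at $c_j$. Hence, there is a vector $v$ with

$$\|v\|=\rho\qquad\text{and}\qquad\tfrac12\|Hv-w\|^2+\lambda\Psi(v)\le\tfrac12\eta^2. \tag{15}$$

This vector lies in the deterministic set

$$S=\{v:\|v\|=\rho,\ \Psi(v)\le\eta^2/(2\lambda)\}.$$

In both proofs, we choose $\rho$ so that (15) is impossible. This is immediate if $S$ is empty, so we assume that it is not.

**Theorem 8:** With probability at least $1-e^{-m/2}$, it holds that $\|H(x-c_j)\|\le2\Delta$. Then, $\|w\|\le\eta:=3\Delta$ for every admissible $\xi$. We have that $\lambda=\eta/\sqrt m$, and we take $\rho=50\eta/\varepsilon^2$.

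Let $S'$ be a nonempty set of vectors of norm $\rho$ on which $\Psi\le c$. The variable $W=\sup_{v\in S'}\langle G,v\rangle$ is a $\rho$-Lipschitz function of $G$. Thus, $\mathbb P(W\le\mathbb EW-\rho s)\le e^{-s^2/2}$ for $s\ge0$. By (14), we also have that $\mathbb P(W\le c)\ge\pi_j$. Together, these imply that

$$\mathbb EW\le c+\rho\sqrt{2\log(1/\pi_j)}\le c+(1-\varepsilon)\rho\sqrt m. \tag{16}$$

For $S'=\{v\}$, this gives $\Psi(v)\ge-\rho\sqrt m$. Hence, any $v$ as in (15) satisfies

$$\|Hv\|\le\eta+\sqrt{\eta^2+2\eta\rho}\le2\eta+\sqrt{2\eta\rho}\le12\eta/\varepsilon. \tag{17}$$

On the other hand, the theorem of Gordon (1988) states that, for a fixed set $S$ of vectors of norm $\rho$ and with probability at least $1-e^{-s^2/2}$,

$$\inf_{v\in S}\frac{\sqrt m\,\|Hv\|}\rho\ge\frac m{\sqrt{m+1}}-\frac1\rho\,\mathbb E\sup_{v\in S}\langle G,v\rangle-s .$$

We take $s=\varepsilon\sqrt m/4$ and use (16) with $S'=S$ and $c=\eta\sqrt m/2$. Since $m/\sqrt{m+1}\ge\sqrt m\,(1-\frac1{2m})$, we get for all $v\in S$ that

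$$\|Hv\|\ge\rho\Big(\varepsilon-\frac1{2m}-\frac\eta{2\rho}-\frac\varepsilon4\Big)\ge\frac{\varepsilon\rho}4=\frac{12.5\,\eta}\varepsilon .$$

This contradicts (17). Therefore, $\|\hat x-x\|\le\rho+\Delta\le151\Delta/\varepsilon^2$ outside of an event of probability at most $e^{-m/2}+e^{-\varepsilon^2m/32}$. ∎

**Theorem 9:** Here, $C$ denotes a universal constant that may change between occurrences. We use the following form of Talagrand's concentration inequality, which follows from Klein and Rio (2005, Theorems 1.1 and 1.2). Let $W=\sup_f\sum_if_i(U_i)$, where the $U_i$ are independent. Assume that each $f$ has centered summands bounded by $a$, with total variance at most $\nu$. Then, for $s>0$, each of the inequalities

$$W\le2\,\mathbb EW+C(\sqrt{\nu s}+as),\qquad W\ge\tfrac12\mathbb EW-C(\sqrt{\nu s}+as) \tag{18}$$

holds with probability at least $1-e^{-s}$. Our variables take finitely many values, so that there is no issue of measurability.

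Let $L=\log(1/\pi_j)+t$. The vector $x-c_j$ and all vectors $v$ with $\Psi(v)<\infty$ satisfy $|v_i|\le2B_i$ on $J$. For such vectors,

$$\|v\|^2-\|Hv\|^2=\sum_{i\in J}\Big(1-\frac{\omega_i}{p_i}\Big)v_i^2 \tag{19}$$

has centered summands bounded by $4b$, with total variance at most $4b\|v\|^2$. We first apply (18) to the single vector $x-c_j$. With probability at least $1-e^{-t}$, this gives

$$\|w\|^2\le\eta^2:=C_1(\Delta^2+bL)$$

for all admissible $\xi$, where $C_1\ge1$ is universal. We take $\rho=C_2\eta$ with $C_2\ge1$ to be fixed, and note that $\rho\sqrt{bL}+bL\le2\rho\eta$. None of the constants below depends on $C_2$.

Let $S'$ be a nonempty set of vectors of norm $\rho$ on which $\Psi\le c$, and let $W=\sup_{v\in S'}\langle Z,v\rangle$. The summands $Z_iv_i$ are centered and bounded by $2b$, with total variance at most $b\rho^2$. Since $e^{-L}<\pi_j$, the event in (14) intersects the second event in (18) for $s=L$. Hence,

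$$\mathbb E\sup_{v\in S'}\langle Z,v\rangle\le2c+C\rho\eta. \tag{20}$$

For $S'=\{v\}$, this gives $\Psi(v)\ge-C\rho\eta$. Thus, any $v$ as in (15) satisfies

$$\|Hv\|^2\le2\|Hv-w\|^2+2\eta^2\le C\rho\eta. \tag{21}$$

Finally, let $Q$ be the supremum of (19) over $S$. The square function is $4B_i$-Lipschitz on $[-2B_i,2B_i]$. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof), applied conditionally on the mask, we obtain

$$\mathbb EQ\le2\,\mathbb E\sup_{v\in S}\sum_{i\in J}\zeta_i\frac{\omega_i}{p_i}v_i^2\le8\,\mathbb E\sup_{v\in S}\langle Z,v\rangle\le C\rho\eta,$$

where the last step is (20) with $c=\eta^2/2$. By (18) with $s=t\le L$, it follows that $Q\le C\rho\eta$ with probability at least $1-e^{-t}$. On this event, (15) and (21) imply that

$$\rho^2\le\|Hv\|^2+Q\le C\rho\eta,$$

which is false once $C_2>C$. Hence, $\|\hat x-x\|\le C_2\eta+\Delta$ with probability at least $1-2e^{-t}$, which proves (7). ∎
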